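# The Second Confusion Matrix: Optimal Fairness Rules Against Bounded Taste-Based Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal fairness criteria often produce inefficient decisions when a well-meaning designer adopts them. Their usual purpose, however, is to bind someone who may not be well-meaning. We ask which rule does that job best. A decision maker may conceal predictive information and may penalize one protected group by any amount below a known bound. A regulator observes the statistics of disclosed policies exactly, and can forbid policies but cannot make payments.

We first consider the case with no budget constraint, a small bound, and a small share of marginal applicants. There, no fixed condition on the deployed policy's confusion matrix improves on the worst case of having no rule, even if the risk distribution of the marginal applicants is known. In the same setting, decisions become exactly optimal once we require a second confusion matrix, that of a more discriminatory policy the decision maker passed up.

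We then solve the design problem for every budget. Given any cap on the harm done to unbiased decision makers, a single rule is optimal in all populations at once, disregarding losses below the cap. For a constant cap, this rule needs only two confusion matrices. Finally, for arbitrary individual-level tastes whose total size is bounded and small relative to the stakes, we determine the worst-case trade-off between harm and residual loss up to second-order terms.

## 1 Introduction

Lenders, employers, and admissions offices know more about their applicants than the agencies that oversee them. Oversight therefore tends to rely on what an outsider can count: who was accepted, who succeeded, and how these numbers vary across groups. Many formal definitions of fairness, including demographic parity and equalized odds (Hardt et al., 2016), are conditions on these counts.

Corbett-Davies et al. (2023) give a broad critique of such definitions. Welfare and equal treatment depend on the standard applied to *marginal* applicants, whereas error rates average over everyone. They prove that several popular constraints force Pareto dominated decisions in almost every population. They also observe that calibration is no safeguard, since a lender can redline by discarding information. They recommend weighing consequences directly and applying thresholds to the best available risk estimates.

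That advice is addressed to someone who has the risk estimates and wants to use them well. A regulator has neither the estimates nor any assurance about the intentions of those who do. Can any checkable rule reach the margin? And which rule is best?

We begin, in Section 2, with a model that covers every rule under which a decision maker can pretend to know less than it does. In Section 3, we show that fixed conditions on a single confusion matrix offer no worst-case protection against a small bias, in the setting without a budget.

In Section 4, we show that a second confusion matrix changes this conclusion. The decision maker must exhibit a *more discriminatory alternative*: a policy it did not use, and which a discriminator would have preferred by a stated amount. A lender can comply by flagging some of its accepted protected applicants as marginal, and the regulator checks that they repay at a low enough rate. Against a group-level bias below a known bound, this test always induces a multiple-threshold policy and never reduces the protected group's acceptances. A refinement of it is optimal among all rules in our model with the same cap on harm, in every population simultaneously, up to losses below the cap. Section 5 treats arbitrary tastes of bounded total size, for which we obtain worst-case results.

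*Contributions.* We separate the power of one confusion matrix from that of two. We characterize the welfare guarantees that regulation can offer against a bounded group-level taste, and show that two matrices attain the best of them under a constant cap on harm. We also find the worst-case trade-off, to leading order, when nothing is known about whom the decision maker dislikes.

The closest earlier work is Guo and Shmaya (2023), building on Armstrong and Vickers (2010). Their agent may hide projects whose payoffs are verifiable. They minimize worst-case regret by promising the agent the best payoff available through concealment, and they show that two proposals suffice. Our Theorem 8 adapts both ideas. Here the agent's taste is private, the projects are policies built from hidden information, and optimality holds population by population.

Previous approaches to inframarginality (Ayres, 2002) aim to infer the margin. They use parametric models (Simoiu et al., 2017), randomly assigned judges (Arnold et al., 2018), bounds from average outcomes (Martin and Marx, 2022), or monotone likelihood ratios (Gaebler and Goel, 2024). We instead give the decision maker a reason to reveal the margin. Other models of oversight use quotas (Frankel, 2014), compelled disclosure (Rambachan et al., 2020), explanations (Blattner et al., 2021), or control of inputs (Liang et al., 2021). Yang et al. (2026) show that constraints on averages can be met while masking dependence on a protected attribute. Our test reverses the search for a *less* discriminatory alternative (Laufer et al., 2024). An outsider cannot verify that no such alternative exists, but can verify that a more discriminatory one does.

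## 2 Mathematical Definitions of Regulation

### 2.1 Formal Setting

A *population* $P$ is a joint distribution of covariates $X$ and an outcome $Y\in\{0,1\}$. The covariates determine a group $A\in\{0,1\}$, where $A=1$ is the protected group. A *policy* $d(x)\in[0,1]$ gives the probability of acceptance, $D=1$. It is *feasible* if $\mathbb E[d(X)]\le b$, for a fixed budget $0<b\le1$. All policies below are feasible.

Society values an acceptance at $Y-t_A$, for known thresholds $t_0,t_1\in(0,1)$. A preference for diversity corresponds to $t_1<t_0$. We write

$$u(X)=\Pr(Y=1\mid X)-t_A,\qquad W(d)=\mathbb E[d(X)u(X)],\qquad Q(d)=\mathbb E[d(X)A]$$

for individual utility, welfare, and the mass of protected acceptances. Let $W^*(P)$ be the maximum welfare, and let $\delta=\min\{t_0,t_1,1-t_0,1-t_1\}$.

The decision maker knows $P$. Following Becker (1957), it has a private *taste* $\beta$ and maximizes

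$$U_\beta(d)=W(d)-\beta\,Q(d).$$

The regulator knows that $0\le\beta<B$. Both parties care about a policy only through its *outcome* $z=(Q,W)$. The outcomes form a compact convex set $Z(P)$, and we treat $Q$, $W$, and $U_\beta$ as functions on it.

As a running example, imagine a lender with no budget constraint whose loans are worthwhile when the chance of repayment is at least 80%. With $B=0.05$, the regulator suspects that protected applicants face a standard somewhere between 80% and 85%.

### 2.2 Rules and Their Consequences

**Definition 1.** A population $P'$ is a *coarsening* of $P$, written $P'\preceq P$, if it is the distribution of $(X',Y)$, where $X'$ is computed from $X$ and independent randomness and still determines $A$. A policy $d'$ for $P'$ *induces* the policy $d(x)=\mathbb E[d'(X')\mid X=x]$ for $P$.

The induced policy has the same outcome, so $Z(P')\subseteq Z(P)$. For any policy $d$, let $P_d$ be the coarsening with $X'=(A,D)$. This is the joint distribution of group, decision, and outcome, which we call the *confusion matrix* of $d$.

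**Definition 2.** A *rule* $\mathcal C$ permits a nonempty set of policies in each population, subject to one condition: a policy permitted in a coarsening of $P$ induces a policy permitted in $P$. We write $\mathcal C(P)$ for the closure of the set of permitted outcomes.

The condition says that information can be concealed (cf. Green and Laffont, 1986). It allows the regulator to demand scores, check them against outcomes, exchange messages, and randomize, in which case a permitted policy records the expected decisions. It excludes payments and seizure of the decision maker's data.

A *one-matrix rule* permits $d$ when $P_d$ belongs to a fixed set. Exact and approximate parity constraints have this form. So does the requirement to apply the thresholds $t_a$ to a score calibrated within groups: such a score exists exactly when, in each group, the accepted have nonnegative mean utility and the rejected have negative mean utility. A *two-matrix rule* permits $d$ when there is another policy $d'$, the *witness*, such that $(P_d,P_{d'})$ belongs to a fixed set.

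**Definition 3.** Under a rule $\mathcal C$, the decision maker chooses a maximizer $z_\beta$ of $U_\beta$ on $\mathcal C(P)$. The rule's *harm* and *loss* are

$$\operatorname{Harm}_{\mathcal C}(P)=W^*(P)-W(z_0),\qquad \operatorname{Loss}_{\mathcal C}(P)=\sup_{0\le\beta<B}\,\big[W^*(P)-W(z_\beta)\big].$$

Harm is the cost of regulating an unbiased decision maker, and loss is the worst case over tastes. Neither depends on how ties are broken (Lemma 13).

## 3 The Problem with a Single Confusion Matrix

Suppose $b=1$. Bias then matters only for protected applicants with $0\le u<B$, whom we call *marginal*. Give the regulator the advantage of knowing their distribution exactly. For a measure $\nu$ on $[0,B)$, let $\mathcal P(\nu)$ consist of the populations with

$$\Pr(A=1,\ u(X)\in S)=\nu(S)\qquad\text{for all Borel } S\subseteq[0,B).$$

Without regulation, the loss in each of these populations is $\int u\,d\nu$.

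**Theorem 4.** *Suppose $b=1$, $B\le\delta/2$, and $\nu$ has mass at most $1/50$. For every one-matrix rule, there is a population in $\mathcal P(\nu)$ where either the harm is at least $\delta/100$ or the loss equals $\int u\,d\nu$. In particular, no one-matrix rule has a smaller worst-case loss on $\mathcal P(\nu)$ than having no rule.*

The harm in the first alternative does not shrink with $B$. For a small bias, it is far larger than the loss the rule was meant to prevent.

The proof is in Appendix B. A rule with little harm must permit some nearly optimal confusion matrix. We build a second population in which that same matrix is produced by a discriminator who rejects every marginal applicant.

## 4 Equitable Decisions in the Presence of Group-Level Tastes

We now allow any budget $b$.

### 4.1 The Geometry of the Witness Test

Let $\bar Q=\min\{b,\Pr(A=1)\}$ be the largest possible value of $Q$.

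**Definition 5.** For $H>0$, the *witness test* $\mathcal T_H$ permits $d$ if $Q(d)=\bar Q$, or if there is a policy $d'$ with

$$U_B(d')\ \ge\ U_B(d)+H. \tag{1}$$

This is a two-matrix rule. Concealment cannot help anyone satisfy Eq. (1), because it only removes potential witnesses.

To describe the effect of the test, let $w(q)$ be the greatest welfare attainable with $Q=q$. Write $q_0$ for the largest maximizer of $w(q)$, and $q_B$ for the largest maximizer of $w(q)-Bq$. Define

$$M(P)=\max_{Z(P)}U_B,\qquad G(P)=M(P)-\big[W^*(P)-Bq_0\big].$$

Thus $G(P)$ is what a discriminator with taste $B$ would give up by deciding optimally. It measures how much evidence of good conduct an unbiased decision maker can supply at no cost. When $b=1$,

$$G(P)=\mathbb E\big[A\,(B-u(X))\,\mathbf 1_{0\le u(X)<B}\big]. \tag{2}$$

Finally, start at $q_B$ and move to the right along $w$ until the discriminator has given up $H$. That is, let $q_+$ be the least $q\ge q_B$ with $w(q)-Bq\le M(P)-H$, or $\bar Q$ if there is none.

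**Theorem 6.** *In every population, the witness test has the following properties.*

1. *For every taste $\beta<B$, the decision maker's optimal outcomes are the same as under the constraint $Q\ge q_+$. Each has $Q=\max\{q,q_+\}$ for some unregulated optimum $q$. Each also maximizes $U_\xi$ over all policies for some $\xi\le\beta$, and so comes from a multiple-threshold policy.*
2. *If $G(P)\ge H$, the harm is zero and the loss is*
$$W^*(P)-w(q_+)\ \le\ \Big(\sqrt{B\bar Q}-\sqrt H\Big)^2 .$$
3. *If $G(P)<H$, the harm and the loss are both at most $H-G(P)$.*

The proof is in Appendix C. The test acts as a floor on protected acceptances, tailored to a population that the regulator has not seen. It leads the decision maker to behave as if its taste were smaller. Part 1 includes diversity-minded decision makers, with $\beta\le0$. Their choices still maximize $W+\lambda Q$ for some $\lambda\ge0$, and so are never strongly Pareto dominated for that family of utilities.

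In the setting of Theorem 4, the test removes discrimination entirely.

**Corollary 7.** *Suppose $b=1$ and $\nu\ne0$, and let $H=\int(B-u)\,d\nu$. Then $\mathcal T_H$ has zero harm and zero loss in every population in $\mathcal P(\nu)$.*

### 4.2 A Formal Theory of Optimal Rules

One might expect to do better by requesting many matrices, or an entire risk score. One might also expect the best rule to depend on which populations are likely. The next theorem addresses both possibilities.

Let $h(P)\in[0,\infty]$ be the harm we are prepared to tolerate in population $P$. Define

$$
\begin{aligned}
m_h(P)&=\min\{U_B(z): z\in Z(P),\ W(z)\ge W^*(P)-h(P)\},\\
V_h(P)&=\sup\{m_h(P'):P'\preceq P\},\\
R_h(P)&=W^*(P)-\max\{W(z):z\in Z(P),\ U_B(z)\ge V_h(P)\}.
\end{aligned}
$$

A discriminator can secure $m_h(P')$ by imitating an unbiased decision maker who knows only $P'$. It can therefore secure $V_h(P)$, and $R_h(P)$ is the least welfare loss consistent with that payoff. Let $\mathcal C_h$ be the rule that permits $d$ when $U_B(d)\le V_h(P)$.

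**Theorem 8.** *For every budget and every function $h$, the following hold.*

1. *Any rule whose harm is at most $h$ everywhere has loss at least $R_h$ everywhere.*
2. *The rule $\mathcal C_h$ has harm at most $h$ and loss at most $\max\{h,R_h\}$ everywhere.*
3. *If $h$ is constant, $\mathcal C_h$ has the same outcome sets as the two-matrix rule that permits $d$ when some witness $d'$ satisfies $U_B(d)\le m_h(P_{d'})$.*

*Consequently, for functions $h\le R$, a rule with harm at most $h$ and loss at most $R$ exists if and only if $R\ge R_h$.*

The proof is in Appendix D. It follows that every competing rule $\mathcal C$ with harm at most $h$ satisfies

$$\operatorname{Loss}_{\mathcal C_h}(P)\le\max\{h(P),\ \operatorname{Loss}_{\mathcal C}(P)\}\qquad\text{for all }P .$$

The competitor may use any audit allowed by Definition 2, and may even have been designed for the population in question. In part 3, the quantity $m_h(P_{d'})$ is computed from the witness's confusion matrix by two linear programs in four variables.

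The simpler witness test is itself exactly optimal for a natural goal: doing no harm whenever an unbiased decision maker has enough evidence to offer. Call $P$ *deniable* if some policy $d$ maximizing $U_B$ has $G(P_d)=0$. Informally, an unbiased decision maker who knew only that confusion matrix would act as the discriminator does. By Eq. (2), when $b=1$ it suffices that protected applicants with $u<B$ have negative mean utility.

**Theorem 9.** *Suppose a rule has zero harm in all populations with $G\ge H$. Then in every deniable population with $G\ge H$, its loss is at least that of $\mathcal T_H$.*

When the regulator knows the density of marginal applicants only roughly, the best guarantee has a closed form.

**Corollary 10.** *Suppose $b=1$ and $0<L_0\le L_1$. Consider the populations in which the measure $\Pr(A=1,\ u(X)\in\cdot\,)$ has a density between $L_0$ and $L_1$ on $[0,B]$. On this class, the witness test with $H=L_0B^2/2$ has zero harm, holds the protected group's threshold on $u$ to at most $B(1-\sqrt{L_0/L_1})$, and has loss at most*

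$$\tfrac12B^2\big(\sqrt{L_1}-\sqrt{L_0}\big)^2 .$$

*If $B\le\delta$ and $L_1B\le1/4$, no rule with zero harm on the class has a smaller worst-case loss on it.*

Both results are proved in Appendix E. In our lending example, suppose the density lies between $1/2$ and $1$. An unbiased lender is then unaffected by the test, and the standard for protected applicants falls from as much as 85% to below 81.5%. The worst-case loss, which is $L_1B^2/2$ without regulation, falls by more than 91%.

## 5 Equitable Decisions in the Presence of Arbitrary Tastes

Prejudice need not be constant within a group, a known difficulty for outcome tests (Canay et al., 2024). We now let the decision maker maximize

$$W(d)-\mathbb E[d(X)\beta(X)],\qquad\text{where}\quad \mathbb E|\beta(X)|\le\Lambda .$$

The function $\beta$ is otherwise unrestricted. It may favor or penalize any number of groups, including groups the regulator cannot observe. As before, the decision maker chooses from the closure of the permitted outcomes, which are now pairs $(\mathbb E[d\beta],W)$. Without regulation, the loss is at most $\Lambda$.

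We consider the class $\mathcal S$ of populations with $b\,|\mathbb E[u(X)]|\ge\Lambda$, so that the stakes are at least as large as the bias. For $0<H\le\Lambda/2$, put $\kappa=\sqrt{2\Lambda H}$. The *randomized witness test* has three steps.

1. The decision maker submits a witness $d'$.
2. The regulator draws $g$. It equals $0$ with probability $1-\kappa/\Lambda$, and is otherwise uniform on $[0,\kappa]$.
3. The decision maker must deploy a policy $d$ of its choice with $W(d)=W(d')-g$.

Only plans that comply for every $g$ are permitted. The test deliberately sacrifices some welfare, a device familiar from delegation with money burning (Ambrus and Egorov, 2017). Define

$$\Phi(H)=\begin{cases}\Lambda+H-\sqrt{2\Lambda H},& 0\le H\le\Lambda/2,\\ \Lambda/2,& H>\Lambda/2.\end{cases}$$

**Theorem 11.** *For tastes with $\mathbb E|\beta(X)|\le\Lambda$, and however ties are broken, the following hold.*

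1. *For $0<H\le\Lambda/2$, the randomized witness test has harm $H$ and loss at most $\Phi(H)$ throughout $\mathcal S$.*
2. *Suppose $\Lambda\le b\delta/4$, and let $\epsilon=2\Lambda^2/\delta$. Any rule with harm at most $H$ and loss at most $R$ throughout $\mathcal S$ has $R\ge\Phi(H+\epsilon)-\epsilon$.*

To leading order, then, regulation can remove half of the worst-case loss from an arbitrary prejudice and no more. Two confusion matrices and a random draw trace out the whole trade-off. The proof is in Appendix F. Its lower bound follows a chain of increasingly informed decision makers, each able to imitate the one before.

## 6 A Path Forward

*Selective labels.* Outcomes are often observed only for those accepted. When $b=1$, this is no obstacle to the witness test. Any policy $d$ chosen in Theorem 6 accepts everyone with $u>BA$, and accepts no one in group 0 with $u<0$. Hence $d'=d\cdot\mathbf 1_{u\ge BA}$ maximizes $U_B$, and it differs from $d$ only by dropping accepted protected applicants. Restricting witnesses to such deletions therefore leaves behavior unchanged. If $F$ indicates the dropped applicants, Eq. (1) becomes

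$$\mathbb E\big[F\,(t_1+B-Y)\big]\ge H .$$

This is an outcome test on a margin that the decision maker designates in advance.

*Imprecise audits.* The test involves the mean of a bounded variable. For policies fixed in advance, $O(\eta^{-2})$ fresh records estimate it to accuracy $\eta$ at any fixed confidence, whatever the dimension of $X$. The guarantee also tolerates small errors. Suppose the permitted outcomes lie between $\mathcal T_{H+\eta}(P)$ and $\mathcal T_H(P)$, with $G(P)\ge H+\eta$. Let $z_+=(q_+,w(q_+))$ be defined for $H+\eta$. The chosen $z$ satisfies $U_\beta(z)\ge U_\beta(z_+)$ and $U_B(z)\le U_B(z_+)+\eta$. Since $(B-\beta)W=BU_\beta-\beta U_B$, we get

$$W(z)\ge W(z_+)-\frac{\beta\eta}{B-\beta}.$$

*Limitations.* Our guarantees require agreed thresholds, accurate outcome labels, and a valid bound on the bias. Theorem 4 concerns fixed criteria and does not cover lotteries over criteria. Optimality in every population is proved only when the direction of the bias is known. We do not know the best rule for several protected groups sharing a budget, although Theorem 11 gives a guarantee there. We have also not analyzed decision makers who gamble on sampling error, or who choose how much information to collect.

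## 7 Conclusion

A confusion matrix records what a decision maker did, while discrimination at the margin depends also on what it could have done. A second matrix supplies that information in a form that an outsider can check. In our model, against a bounded group-level bias and under a constant cap on harm, no further disclosure improves the guarantee. Judging fairness rules by their consequences can thus lead back to a short, auditable criterion.

## Appendix A. Preliminaries

The feasible policies form a convex, weak\* compact subset of $L^\infty$, and $Z(P)$ is its image under a continuous linear map. Hence $Z(P)$ is convex and compact, and its upper boundary $w$ is concave and continuous. The same holds with $\mathbb E[d\beta]$ in place of $Q$.

Any distribution of $(A,u)$ with $|u|\le\delta$ arises from a population: take $X=(A,u)$ and $\Pr(Y=1\mid X)=t_A+u$. We specify populations in this way below.

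**Lemma 12.** *Let $0\le\beta<\beta'$. If $U_\beta(z)\ge U_\beta(z')$ and $U_{\beta'}(z)\le U_{\beta'}(z')$, then $Q(z)\ge Q(z')$ and $W(z)\ge W(z')$.*

**Proof.** Write $\Delta Q$ and $\Delta W$ for the coordinates of $z-z'$. The hypotheses say that $\beta\,\Delta Q\le\Delta W\le\beta'\Delta Q$. Thus $\Delta Q\ge0$, and then $\Delta W\ge0$. ∎

**Lemma 13.** *Let $\hat z$ have the greatest welfare among maximizers of $U_B$ on $\mathcal C(P)$. However ties are broken, $\operatorname{Loss}_{\mathcal C}(P)=W^*(P)-W(\hat z)$.*

**Proof.** By Lemma 12, $W(z_\beta)\ge W(\hat z)$ for all $0\le\beta<B$. Conversely, take $\beta_n\uparrow B$. By compactness, a subsequence of $z_{\beta_n}$ converges. Its limit maximizes $U_B$ on $\mathcal C(P)$, and so has welfare at most $W(\hat z)$. ∎

## Appendix B. Proof of Theorem 4

Note first that $\int u\,d\nu\le B/50\le0.01\delta$. Let $P\in\mathcal P(\nu)$ consist of $\nu$ in the protected group, together with atoms at $u=\delta$ and $u=-\delta/2$ in each group. Give the four atoms equal mass, which then lies in $[0.245,0.25]$.

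Suppose the harm at $P$ is less than $0.01\delta$. Then some permitted policy $d$ has

$$W^*(P)-W(d)=\mathbb E[u^+(1-d)+u^-d]<0.01\delta .$$

So $d$ rejects mass less than $0.01$ from the high atoms, and accepts mass less than $0.02$ from the low atoms. In each group we obtain the following bounds.

- The accepted pool has mass at most $0.29$ and total utility at least $0.235\delta-0.01\delta$. Its mean utility lies in $(\delta/2,\delta]$.
- The rejected pool has mass at least $0.225$. Its total utility is at least $-0.125\delta$ and at most $(-0.1125+0.01+0.01)\delta<0$.

Construct $\tilde P$ as follows. Replace both accepted pools, and the rejected pool of group 0, by atoms with the same mass and mean utility. Replace the rejected pool of group 1 by $\nu$ and one atom, preserving the pool's mass and total utility. This last atom has mass at least $0.205$ and total utility in $[-0.135\delta,0)$, so it is located in $(-\delta,0)$. Thus $\tilde P$ is a population in $\mathcal P(\nu)$.

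Let $\tilde d$ accept exactly the two atoms that replaced the accepted pools. A confusion matrix is determined by the masses and total utilities of its four pools. Hence $\tilde P_{\tilde d}=P_d$, and $\tilde d$ is permitted.

In $\tilde P$, the quantity $u-BA$ is positive where $\tilde d$ accepts and negative elsewhere. So $\tilde d$ uniquely maximizes $U_B$. By Lemma 13, the loss at $\tilde P$ is $W^*(\tilde P)-W(\tilde d)=\int u\,d\nu$.

The final claim follows because loss is at least harm, and $0.01\delta\ge\int u\,d\nu$. ∎

## Appendix C. Proofs of Theorem 6 and Corollary 7

Write $\psi(q)=w(q)-Bq$ and $z_+=(q_+,w(q_+))$, and drop $P$ from the notation. Since $q_B$ is the largest maximizer of the concave function $\psi$, this function is strictly decreasing on $[q_B,\bar Q]$. By Lemma 12, $q_B\le q_0$. By continuity, $\psi(q_+)\ge M-H$, with equality unless $\psi(\bar Q)>M-H$. The permitted outcomes are

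$$\mathcal T_H(P)=\{z\in Z: U_B(z)\le M-H\ \text{ or }\ Q(z)=\bar Q\}.$$

*Part 1.* Every $z\in Z$ with $Q(z)\ge q_+$ is permitted. Indeed, either $q_+=\bar Q$, or $U_B(z)\le\psi(Q(z))\le\psi(q_+)=M-H$.

Conversely, suppose $z$ is permitted and $Q(z)<q_+$. Then $U_B(z)\le M-H\le U_B(z_+)$, so for $\beta<B$,

$$U_\beta(z)=U_B(z)+(B-\beta)Q(z)<U_\beta(z_+).$$

Such a $z$ is never chosen. The test is therefore equivalent to the constraint $Q\ge q_+$.

By concavity, the constrained optima are the points $(q',w(q'))$ with $q'=\max\{q,q_+\}$, where $q$ is an unregulated optimum. If $q'=q$, take $\xi=\beta$. Otherwise, take $\xi$ to be the left derivative of $w$ at $q'$, which is at most $\beta$. This derivative is at least $-2$: to raise $Q$ by a given amount, one accepts that much more of group 1 and rejects at most that much of group 0, and $|u|\le1$. So $\xi$ is a finite supergradient, and the chosen outcome maximizes $U_\xi$ on $Z$. By the Neyman–Pearson lemma, any such policy applies a threshold to $u-\xi A$.

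*Part 2.* If $G\ge H$, then $\psi(q_0)\le M-H$. Thus $q_+\le q_0$ and $\psi(q_+)=M-H$, and the harm is zero.

Any $z\in Z$ with $U_B(z)\ge M-H$ has $Q(z)\le q_+$, because $\psi$ is strictly decreasing beyond $q_B$. Since $w$ is nondecreasing on $[0,q_0]$,

$$\max\{W(z):z\in Z,\ U_B(z)\ge M-H\}=w(q_+). \tag{3}$$

Every permitted outcome has $U_B\le M-H$, including those with $Q=\bar Q$, and $z_+$ attains this value. By Lemma 13 and Eq. (3), the loss is $W^*-w(q_+)$.

For the bound, note that $W^*-w(q_B)=B(q_0-q_B)-G\le B\bar Q-G$. Mix $(q_0,W^*)$ and $(q_B,w(q_B))$ with weights $H/G$ and $1-H/G$. The mixture has $U_B=M-H$, so Eq. (3) gives

$$W^*-w(q_+)\le\Big(1-\frac HG\Big)(B\bar Q-G)=B\bar Q+H-G-\frac{B\bar QH}{G}\le\Big(\sqrt{B\bar Q}-\sqrt H\Big)^2 .$$

*Part 3.* If $G<H$, then $\psi>M-H$ on $[q_B,q_0]$, so $q_+\ge q_0$. For $\beta\ge0$, every unregulated optimum is at most $q_0$. By part 1, every taste in $[0,B)$ therefore chooses $z_+$. Finally,

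$$W^*-w(q_+)=\psi(q_0)-\psi(q_+)-B(q_+-q_0)\le(M-G)-(M-H)=H-G. \qquad ∎$$

**Proof of Corollary 7.** By Eq. (2), $G=H$ throughout $\mathcal P(\nu)$. Thus $\psi(q_0)=M-H$, which forces $q_+=q_0$. Now apply part 2 of Theorem 6. ∎

## Appendix D. Proof of Theorem 8

Since $P\preceq P$, and $Z(P')\subseteq Z(P)$ whenever $P'\preceq P$, we have

$$m_h(P)\le V_h(P)\le M(P). \tag{4}$$

So $R_h$ is well defined, and $\mathcal C_h$ always permits some policy. Coarsening is transitive, so $V_h(P')\le V_h(P)$ for $P'\preceq P$. Hence $\mathcal C_h$ is a rule.

*Part 1.* Suppose $\mathcal C$ has harm at most $h$, and let $P'\preceq P$. The unbiased choice $z'\in\mathcal C(P')$ has $W(z')\ge W^*(P')-h(P')$, and so $U_B(z')\ge m_h(P')$. By Definition 2, $z'\in\mathcal C(P)$.

Taking the supremum over $P'$, every maximizer of $U_B$ on $\mathcal C(P)$ has $U_B\ge V_h(P)$. Lemma 13 then gives $\operatorname{Loss}_{\mathcal C}(P)\ge R_h(P)$.

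*Part 2.* Write $V=V_h(P)$. The outcome attaining $m_h(P)$ is permitted, so the harm is at most $h(P)$. By Eq. (4) and convexity, the line $\{U_B=V\}$ meets $Z(P)$. Let $\hat W$ be the greatest welfare on this intersection. By Lemma 13, the loss is $W^*(P)-\hat W$.

Fix a welfare maximizer $z^*$. If $z\in Z(P)$ lies on the opposite side of the line from $z^*$, the segment between them crosses the line at a point with welfare at least $W(z)$. There are two cases.

- If $U_B(z^*)\le V$, then $\hat W$ is the greatest welfare on $Z(P)\cap\{U_B\ge V\}$. The loss equals $R_h(P)$.
- If $U_B(z^*)>V$, then $\hat W$ is the greatest welfare on $Z(P)\cap\{U_B\le V\}$. The loss equals the harm, which is at most $h(P)$.

*Part 3.* Let $P'\preceq P$. Choose a welfare-maximizing policy for $P'$, and let $d'$ be the policy it induces for $P$. The two have the same confusion matrix. Therefore $P_{d'}\preceq P'$ and $W^*(P_{d'})=W^*(P')$.

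Because $h$ is constant, the set defining $m_h(P_{d'})$ is contained in the set defining $m_h(P')$. So $m_h(P_{d'})\ge m_h(P')$, and

$$V=\sup_{d'}\,m_h(P_{d'}).$$

The two-matrix rule thus permits every outcome with $U_B<V$, and none with $U_B>V$. If $m_h(P)<V$, the former outcomes exist and, by convexity, are dense in $\mathcal C_h(P)$. If $m_h(P)=V$, the argument above with $P'=P$ shows that the supremum is attained. In both cases the closure of the permitted outcomes is $\mathcal C_h(P)$.

The final assertion follows from parts 1 and 2. ∎

## Appendix E. Proofs of Theorem 9 and Corollary 10

**Lemma 14.** *Suppose $P'\preceq P$, $M(P')=M(P)$, and $G(P')=H\le G(P)$. Any rule with zero harm at $P'$ has loss at $P$ at least that of $\mathcal T_H$.*

**Proof.** The set $\mathcal C(P')$ contains a welfare maximizer $z'$ for $P'$. Since $Q(z')\le q_0(P')$, we have $U_B(z')\ge M(P')-G(P')=M(P)-H$. As $z'\in\mathcal C(P)$, every maximizer of $U_B$ on $\mathcal C(P)$ has $U_B\ge M(P)-H$. By Eq. (3), its welfare is at most $w(q_+)$. Apply Lemma 13 and part 2 of Theorem 6. ∎

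**Proof of Theorem 9.** Let $d$ maximize $U_B$ in $P$, with $G(P_d)=0$. For $\theta\in[0,1]$, let $P^\theta$ be the coarsening that tosses an independent coin, reveals $X$ with probability $\theta$, and otherwise reveals only $(A,D)$. The result of the toss is also revealed.

The policy $d$ can still be induced from $P^\theta$, so $M(P^\theta)=M(P)$. Also $G(P^0)=0$ and $G(P^1)\ge H$. By Lemma 14 and the intermediate value theorem, it suffices to show that

$$G(P^\theta)=M(P)-W^*(P^\theta)+B\,q_0(P^\theta)$$

is continuous in $\theta$.

Let $F_a$ be the measure $\Pr(A=a,\ u\in\cdot\,)$ under $P^\theta$, and let $F=F_0+F_1$. These measures are affine in $\theta$. Let $s^*$ be the least $s\ge0$ with $F(s,\infty)\le b$. The welfare maximizers accept everyone above $s^*$, accept no one below it, and exhaust the budget if $s^*>0$. It follows that

$$W^*(P^\theta)=\min_{s\ge0}\Big\{sb+\int(u-s)^+\,dF\Big\},\qquad q_0(P^\theta)=\max_{s\ge0}\,\min\big\{F_1[s,\infty),\ b-F_0(s,\infty)\big\}.$$

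In the first formula, every $s$ gives an upper bound on welfare, and $s^*$ attains it. In the second, the value at $s^*$ is $q_0$, obtained by breaking ties in favor of group 1. For $s>s^*$, the first entry is at most $F_1(s^*,\infty)\le q_0$. For $0\le s<s^*$, the second entry is at most $b-F_0[s^*,\infty)\le q_0$, since the budget is exhausted.

Both formulas are extrema of functions that are 1-Lipschitz in $\theta$, so both are continuous. ∎

**Proof of Corollary 10.** Let $f$ be the density. By Eq. (2), $G\ge L_0B^2/2=H$, so the harm is zero. The floor $q_+$ corresponds to the threshold $\xi\in[0,B]$ satisfying

$$H=\int_\xi^B(B-u)f(u)\,du\le\tfrac12L_1(B-\xi)^2 .$$

Hence $\xi\le B(1-\sqrt{L_0/L_1})$. The loss is $\int_0^\xi uf(u)\,du\le L_1\xi^2/2$, which gives the stated bound. Both inequalities are equalities when $f\equiv L_1$.

For sharpness, let the protected group in $P$ have density $L_1$ on $[0,B]$ and an atom of mass $1/2-L_1B\ge1/4$ at $-\delta$. Let group 0 be an atom of mass $1/2$ at $\delta$. Form $P'$ by merging a random fraction $1-L_0/L_1$ of the protected applicants in $[0,B]$ into the atom at $-\delta$.

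The merged pool has total utility at most $L_1B^2/2-\delta/4<0$. So $P'$ belongs to the class, $M(P')=M(P)$, and $G(P')=H$. Lemma 14 completes the proof. ∎

## Appendix F. Proof of Theorem 11

### F.1 The Upper Bound

Membership in $\mathcal S$ depends only on the distribution of $(A,Y)$, which coarsening preserves. We may therefore permit all policies outside $\mathcal S$. Within $\mathcal S$, a compliant plan for a coarsening induces a compliant plan for the original population.

Let $W_{\min}$ be the least attainable welfare. The constant policies $0$ and $b$ differ in welfare by at least $\Lambda\ge\kappa$. So compliant plans exist, and the test is a rule. The possible witness levels $v=W(d')$ form the interval $[W_{\min}+\kappa,\ W^*]$.

Since $\mathbb E[g]=\kappa^2/(2\Lambda)=H$, expected welfare is $v-H$. An unbiased decision maker takes $v=W^*$, so the harm is $H$.

For a general taste, define

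$$f(y)=\max\{-\mathbb E[d(X)\beta(X)]:W(d)=y\}.$$

This function is concave and continuous on $[W_{\min},W^*]$, and any two of its values differ by at most $\mathbb E|\beta|\le\Lambda$. The best payoff at witness level $v$ is

$$\Pi(v)=v-H+\Big(1-\frac\kappa\Lambda\Big)f(v)+\frac1\Lambda\int_{v-\kappa}^vf(y)\,dy .$$

Indeed, no plan does better, and interpolating between optimal policies on a fine grid of welfare levels comes arbitrarily close. The decision maker therefore maximizes the continuous function $\Pi$.

Suppose $W^*-v>\Lambda-\kappa$. Taking right derivatives,

$$\Lambda\,\Pi'(v)=\Lambda+(\Lambda-\kappa)f'(v)+f(v)-f(v-\kappa).$$

If $f'(v)\ge0$, concavity gives $f(v)\ge f(v-\kappa)$, so $\Pi'(v)>0$. If $f'(v)<0$, concavity gives

$$(\Lambda-\kappa)f'(v)>(W^*-v)f'(v)\ge f(W^*)-f(v),$$

so $\Lambda\,\Pi'(v)>\Lambda+f(W^*)-f(v-\kappa)\ge0$. In neither case is $v$ optimal. Every optimal choice thus loses at most $\Lambda-\kappa+H=\Phi(H)$.

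### F.2 The Lower Bound

Since $\Phi\le\Lambda$, we may assume $R\le\Lambda$. For $0\le\gamma\le\Lambda$, let $P^\gamma$ have everyone in group 0 and two covariate values:

- *Strong* applicants have mass $\gamma/\delta$ and utility $\delta$.
- *Ordinary* applicants have the remaining mass and total utility $-(\delta/2+\gamma)$.

Because $\Lambda\le b\delta/4$, the ordinary applicants have utility in $[-\delta,0)$, and the budget covers all strong applicants. Thus $W^*(P^\gamma)=\gamma$. Also $\mathbb E[u]=-\delta/2$, so $P^\gamma\in\mathcal S$.

For $\gamma>0$, give the decision maker the taste $\Lambda\delta/\gamma$ on strong applicants and zero elsewhere, so that $\mathbb E|\beta|=\Lambda$. For $\gamma=0$, let it be unbiased.

A policy is a pair $(s,p)$ of acceptance probabilities for strong and ordinary applicants. We work with the closure of the permitted pairs, which is compact and is preserved under inducing. The welfare shortfall of a pair is

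$$\ell=\gamma(1-s)+(\delta/2+\gamma)\,p .$$

For $\gamma>0$, the decision maker's payoff equals $\Psi=\Lambda(1-s)-\ell$ up to an additive constant. Use a subscript $\gamma$ for the values chosen in $P^\gamma$. Then $\ell_\gamma\le R$ and $\ell_0\le H$. Since $\ell_\gamma\le\Lambda$, we also have $\Lambda p_\gamma\le2\Lambda^2/\delta=\epsilon$. Finally, $\Psi_\Lambda\le0$, because $\ell\ge\Lambda(1-s)$ when $\gamma=\Lambda$.

Let $\gamma<\gamma'$. Relabel each strong applicant in $P^{\gamma'}$ as ordinary with probability $1-\gamma/\gamma'$. This coarsening is $P^\gamma$. The policy induced by $(s_\gamma,p_\gamma)$ has shortfall $\ell_\gamma+\gamma'-\gamma$, and rejects strong applicants with probability

$$\frac{\gamma}{\gamma'}(1-s_\gamma)+\Big(1-\frac{\gamma}{\gamma'}\Big)(1-p_\gamma).$$

The decision maker in $P^{\gamma'}$ does at least as well as this policy. Multiplying by $\gamma'$ and substituting $\Lambda(1-s_\gamma)=\Psi_\gamma+\ell_\gamma$ gives

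$$\gamma'\Psi_{\gamma'}-\gamma\Psi_\gamma\ \ge\ (\gamma'-\gamma)\,(\Lambda-\epsilon-\ell_\gamma-\gamma'). \tag{5}$$

For $\gamma=0$, terms with a factor of $\gamma$ are read as zero.

Fix $0<k<\Lambda$. Apply Eq. (5) once from $0$ to $\Lambda-k$, and then along a partition of $[\Lambda-k,\Lambda]$. Summing and letting the mesh tend to zero,

$$0\ \ge\ \Lambda\Psi_\Lambda\ \ge\ (\Lambda-k)(k-\epsilon-H)+\int_{\Lambda-k}^{\Lambda}(\Lambda-\epsilon-R-\gamma)\,d\gamma .$$

The integral equals $k^2/2-k\epsilon-kR$. Writing $H'=H+\epsilon$ and rearranging,

$$R+\epsilon\ \ge\ \Lambda+H'-\frac k2-\frac{\Lambda H'}{k}.$$

If $H'<\Lambda/2$, take $k=\sqrt{2\Lambda H'}$. Otherwise let $k\uparrow\Lambda$. In both cases $R+\epsilon\ge\Phi(H')$. ∎
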